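\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asspt}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cut}{cut}

\title{Filtering with Determinantal Observations: Optimal Accuracy, Lyapunov Exponents and Regret Bounds for Sequential Learning}
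\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a filter depends on how many state components are observed and on which ones, and the optimal choice is computationally hard. In this article, we show that a suitable randomisation solves the problem up to a surplus of observations determined by the instability of the dynamics. Independently drawn components are supplemented by a determinantal sample from the forecast covariance. For every time-varying linear model, the resulting filter attains, at all times and in all directions, a lower bound on the error covariance of all observation strategies. Without model noise, the long-run surplus per cycle of length $\Delta$ is at most $\sum_{\chi_i>0}(1-e^{-2\chi_i\Delta})$, where the $\chi_i$ are the Lyapunov exponents. This never exceeds the number of positive exponents, and it is sharp up to a factor of ten for every spectrum. We then learn the number and the location of the observations sequentially. Apart from a surplus of observations, which no efficient learner can avoid, the regret after $T$ cycles is $O(\sqrt T)$. No stationarity, stability, forgetting or boundedness of the dynamics is assumed. For nonlinear signals with small noise, we obtain a scheme that competes with all adaptive strategies and all filters, uniformly in time.
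\end{abstract}

\section{Introduction}
A filter for a chaotic system has to acquire information as fast as the dynamics destroy it. Since observations are costly, one would like to know how many components must be observed and where. In numerical weather prediction this question led to targeted observations \cite{LE98}, and it remains a subject of current work on ensemble filters \cite{SK26}. The answer is expected to involve the Lyapunov spectrum. For a perfect model, the Kalman covariance collapses onto the unstable and neutral directions \cite{B17}, and the error under full observation can be bounded in terms of the exponents \cite{CCL21}. Experiments with the Lorenz~96 model show that adaptive observation operators can work with fewer observations than there are positive exponents \cite{LSSS16}.

Abedini, de Wiljes and Dubinkina \cite{AWD25} proposed to observe $N_J$ uniformly drawn components and to learn $N_J$ with a multi-armed bandit inside the running filter. Their accuracy analysis assumes that, with high probability, every component is strongly correlated with an observed one. In their experiments, the learned $N_J$ is at or slightly below the number of positive exponents. They ask for a learning algorithm, with regret bounds, that accounts for the temporal and spatial dependence of the rewards, and for a way of learning where to observe.

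There are three obstacles. Uniform sampling can require a fixed fraction of all components to control a single unstable mode. The number of possible networks is exponential in the dimension. Finally, each observation affects all later rewards, and the filter need not forget at any fixed rate. We remove the first two by changing the randomisation, and the third by a bound on the total influence of the past that holds for every Kalman filter.

The choice of observations for a Kalman filter is known in control theory as sensor selection or scheduling. Under a fixed budget, the error of the best fixed network cannot be approximated within any constant factor in polynomial time unless $\mathrm{P}=\mathrm{NP}$ \cite{YWRS21}. Greedy methods have mean-square guarantees with model-dependent factors \cite{CPR21}, and sparsification yields reweighted schedules that approximate a Gramian \cite{SOJ21}. Convex relaxation gives a lower bound \cite{JB09}. For independent time-invariant systems in continuous time, that bound is approached by arbitrarily fast switching \cite{LFD11}. In discrete time, independent sampling does not attain it, and its expected error may diverge \cite{S04,GCHM06}.

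Our analysis builds on the following ideas. The one-cycle sampling law and Lemma~\ref{lem:one} are due to Derezi\'nski, Liang and Mahoney \cite{DLM20}, who treat static Bayesian design, following work on proportional volume sampling \cite{NST22}. The use of Jensen's inequality in a random Riccati recursion is as in \cite{S04}. The learner is projected gradient descent \cite{Z03}, with sensitivities accumulated along the realised trajectory as in \cite{L23}. The regret bounds of \cite{AHM15,L23} require finite memory or exponential contraction, and neither is available here. What is new is the attainment of the relaxation along the whole filter, the sharp relation between its price and the Lyapunov spectrum, and learning without any assumption on forgetting.

\subsection{Main contributions}
\begin{itemize}
\item In Section~\ref{sec:track}, we prove that determinantal observations attain the convex lower bound for arbitrary time-varying linear dynamics (Theorem~\ref{thm:main}). For a perfect model, the long-run price is at most
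\[
d_*=\sum_{\chi_i>0}\bigl(1-e^{-2\chi_i\Delta}\bigr)
\]
additional components per cycle. The price can be as large as $d_*/10$ for every spectrum, and for long cycles its worst case tends to the number of positive exponents (Proposition~\ref{prop:sharp}).
\item As a consequence, any average number $N_J>d_*$ of components gives a mean-square error per component of at most $\eps d_*/(N_J-d_*)$, where $\eps$ is the observation error variance (Corollary~\ref{cor:size}). No coverage assumption is needed, and the state dimension does not appear.
\item In Section~\ref{sec:learn}, we give a recursive learner for the number and the location of the observations, with a regret bound valid for every sequence of linear models (Theorem~\ref{thm:regret}). We also show that an efficient learner cannot dispense with the surplus (Proposition~\ref{prop:hard}).
\item Finally, for nonlinear signals with small noise, we bound the regret against all adaptive strategies and all nonlinear filters, uniformly in time (Theorem~\ref{thm:nonlinear}).
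\end{itemize}

\section{Mathematical background}\label{sec:background}
The index $t=1,2,\dots$ counts assimilation cycles of length $\Delta$. Until Section~\ref{sec:nonlinear}, the signal in $\R^{N_x}$ and its observations are
\begin{align}
X_{t+1}&=A_tX_t+\sqrt\eps\,Q_t^{1/2}\zeta_t,\qquad X_1\sim\mathcal N(m_1,\eps P_1),\label{eq:signal}\\
Y_t&=H_{J_t}\bigl(X_t+\sqrt\eps\,\xi_t\bigr).\label{eq:obs}
\end{align}
Here $\zeta_t$ and $\xi_t$ are independent standard normal vectors, independent of $X_1$, and $H_J$ selects the components in $J\subset\{1,\dots,N_x\}$. The main example of $(A_t)$ is the tangent linear model along a chaotic orbit.

\begin{asspt}[Model sequence]\label{ass:model}
The matrices $A_t$, $Q_t\succeq0$ and $P_1\succeq0$ are deterministic. They are otherwise arbitrary, and $(A_t,Q_t)$ need not be known before the end of cycle $t$.
\end{asspt}

A \emph{strategy} chooses $J_t$ from the earlier data, possibly using independent randomness, and produces an estimate $\widehat X_t$ from the data up to cycle $t$. Its error is $e_t=X_t-\widehat X_t$. For $P\succeq0$ and $w\in[0,1]^{N_x}$, write $W=\diag(w)$ and
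\[
U(P,w)=P^{1/2}\bigl(I+P^{1/2}WP^{1/2}\bigr)^{-1}P^{1/2}=(I+PW)^{-1}P .
\]
Under every strategy, the filtering distribution is Gaussian with covariance $\eps C_t$, where
\begin{equation}\label{eq:kalman}
C_t=U(P_t,\one_{J_t}),\qquad P_{t+1}=A_tC_tA_t^\top+Q_t .
\end{equation}
The map $U$ preserves the range of $P$, so the rank of $P_t$ does not depend on the observations. We let $r$ be an upper bound for these ranks; $r=N_x$ is always allowed. If $Q_t=0$ and $P_1$ is the sample covariance of $M$ members, then \eqref{eq:kalman} is also the covariance recursion of a square-root ensemble Kalman filter without localisation, and one can take $r=M-1$.

For a price $\alpha>0$ per observed component, the cost of a strategy is
\begin{equation}\label{eq:cost}
\cost_T=\sum_{t=1}^T\E\bigl[\eps^{-1}|e_t|^2+\alpha|J_t|\bigr].
\end{equation}
For the Kalman mean, the summand equals $\E[\tr C_t+\alpha|J_t|]$. Up to sign and scaling, this is the reward of \cite{AWD25} without its coverage term.

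Let $\Phi_1=I$ and $\Phi_t=A_{t-1}\cdots A_1$. The Lyapunov exponents $\chi_1\ge\dots\ge\chi_{N_x}$ are
\[
\chi_i=\inf_{\dim V=N_x-i+1}\ \limsup_{t\to\infty}\frac1{t\Delta}\log\bigl\|\Phi_t|_V\bigr\| .
\]
Along a typical orbit of an ergodic system, these are the exponents of Oseledets' theorem. If $N_+$ of them are positive, then
\begin{equation}\label{eq:dstar}
d_*:=\sum_{\chi_i>0}\bigl(1-e^{-2\chi_i\Delta}\bigr)\le\min\Bigl\{N_+,\ 2\Delta\sum_{\chi_i>0}\chi_i\Bigr\}.
\end{equation}
Throughout, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_i(\cdot)$ is the $i$th largest eigenvalue.

\section{Bounds for signal tracking}\label{sec:track}

\subsection{Fractional observations}
A \emph{schedule} is a deterministic sequence $w=(w_t)$ in $[0,1]^{N_x}$. It defines the recursion
\begin{equation}\label{eq:relaxed}
\Pb_1=P_1,\qquad\Cb_t=U(\Pb_t,w_t),\qquad\Pb_{t+1}=A_t\Cb_tA_t^\top+Q_t ,
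\end{equation}
and the quantities
\[
\loss_T(w)=\sum_{t=1}^T\bigl(\tr\Cb_t(w)+\alpha|w_t|_1\bigr),\qquad\delta_t(w)=\tr\bigl(W_t\Cb_t(w)\bigr)\le r .
\]
The recursion describes a fictitious observer who can buy the fraction $w_{t,j}$ of the precision of an observation for the same fraction of its price. The number $\delta_t$ is known as the degrees of freedom for signal. No actual strategy does better than this observer.

\begin{lemma}[Lower bound]\label{lem:lower}
Let Assumption~\ref{ass:model} hold. The map $w\mapsto\Cb_t(w)$ is convex and non-increasing for the order $\preceq$. Every strategy, with inclusion probabilities $u_{t,j}=\Prob(j\in J_t)$, satisfies
\[
\E\,e_te_t^\top\succeq\eps\,\Cb_t(u)\quad\text{for all }t,\qquad\text{and hence}\qquad\cost_T\ge\loss_T(u).
\]
\end{lemma}

This standard argument is recalled in Appendix~\ref{app:lower}. Uniform sampling can be far from the bound. Take
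\begin{equation}\label{eq:diag}
A_t=\diag\bigl(e^{\chi_1\Delta},\dots,e^{\chi_{N_x}\Delta}\bigr),\qquad Q_t=0,\qquad P_1=I,
\end{equation}
and draw a new uniform set of $N_J$ components in each cycle. Then $\Cb_t(u)\preceq(N_x/N_J)I$. However, the first component remains unobserved for $t$ cycles with probability $(1-N_J/N_x)^t$. Its expected error therefore diverges unless
\begin{equation}\label{eq:uniform}
N_J\ge N_x\bigl(1-e^{-2\chi_1\Delta}\bigr),
\end{equation}
even if all other modes are stable. This is the critical probability of \cite{S04}.

\subsection{Randomised observations}
Given weights $w$ and the current forecast covariance $P$, we draw two independent sets. The set $S$ contains each index $j$ independently with probability $w_j$. The set $D$ is determinantal:
\begin{equation}\label{eq:dpp}
\Prob(D=K)=\frac{\det L_{KK}}{\det(I+L)},\qquad L=W^{1/2}PW^{1/2},
\end{equation}
where $L_{KK}$ is a principal submatrix and the empty determinant is one. We observe
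\[
J=S\cup D .
\]
The set $D$ favours components with large forecast variance and avoids strongly correlated ones. It can be sampled in polynomial time from an eigendecomposition of $L$ \cite{HKPV06}.

\begin{lemma}[One cycle, \cite{DLM20}]\label{lem:one}
For all $P\succeq0$ and $w\in[0,1]^{N_x}$,
\[
\E\,U(P,\one_J)=U(P,w),\qquad\E|D|=\tr\bigl(WU(P,w)\bigr),\qquad|D|\le\rank P\ \text{ almost surely}.
\]
\end{lemma}

The \emph{determinantal filter} with schedule $w$ is the Kalman filter in which $J_t=S_t\cup D_t$ is drawn in this way from $w_t$ and the filter's own random covariance $P_t$.

\begin{theorem}[Accuracy and number of observations]\label{thm:main}
Let Assumption~\ref{ass:model} hold. For every schedule $w$, the determinantal filter has the following properties.
\begin{enumerate}
\item For all $t$,
\[
\E\,e_te_t^\top\preceq\eps\,\Cb_t(w).
\]
\item For all $t$, we have $|D_t|\le r$ almost surely and $\E|J_t|\le|w_t|_1+\delta_t(w)$. Consequently,
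\[
\cost_T\le\loss_T(w)+\alpha\sum_{t=1}^T\delta_t(w).
\]
\item If $Q_t=0$ for all $t$, then with $G_T=\sum_{t\le T}\Phi_t^\top\Phi_t$,
\[
\frac1T\sum_{t=1}^T\delta_t(w)\le d_T:=\sum_{i=1}^{N_x}\Bigl(1-\bigl(1+\|P_1\|\lambda_i(G_T)\bigr)^{-1/T}\Bigr),
\qquad\limsup_{T\to\infty}d_T\le d_* .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. If the model sequence is known in advance, one can minimise the convex function $\loss_T$ and use the minimiser as the schedule. By Lemma~\ref{lem:lower}, the resulting cost exceeds that of the best strategy by at most the price of $\sum_t\delta_t$ observations. For a perfect model, this is at most $N_+$ observations per cycle in the long run, however large $N_x$ is.

Constant weights already give a sufficient size for the observation network.

\begin{corollary}[Sufficient number of components]\label{cor:size}
Let Assumption~\ref{ass:model} hold with $Q_t=0$, and let $d_*<N_J\le N_x$. The determinantal filter with $w_{t,j}=(N_J-d_*)/N_x$ satisfies
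\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E|J_t|\le N_J,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\frac{\E|e_t|^2}{N_x}\le\frac{\eps\,d_*}{N_J-d_*}.
\]
\end{corollary}

This follows from Theorem~\ref{thm:main} because $\delta_t=(N_J-d_*)\tr\Cb_t/N_x$. Compared with \eqref{eq:uniform}, the factor $N_x$ has been replaced by a sum over the unstable modes. The next result shows that $d_*$ is not an artefact of the sampling law.

\begin{proposition}[Sharpness]\label{prop:sharp}
Consider the model \eqref{eq:diag} with any real exponents and any $\Delta>0$. There is a constant schedule $w$ such that every strategy with
\begin{equation}\label{eq:match}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[e_t]_i^2\le\eps\lim_{t\to\infty}[\Cb_t(w)]_{ii}\qquad\text{whenever }\chi_i>0
\end{equation}
satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E|J_t|\ge|w_1|_1+\frac{d_*}{10}.
\]
For fixed exponents and any $\gamma>0$, the term $d_*/10$ can be replaced by $(1-\gamma)N_+$ once $\Delta$ is sufficiently large.
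\end{proposition}

The proof can be found in Appendix~\ref{app:sharp}. The number of positive exponents is thus exactly the worst-case price in the limit of long cycles. For short cycles the price is much lower. The Lorenz~96 model with $N_x=40$ has, numerically, $N_+=13$ and $\chi_1\approx1.7$ \cite{LE98}. With the cycle length $\Delta=0.05$ of \cite{AWD25}, formula \eqref{eq:dstar} gives at most about two components.

\section{Sequential learning of the number and location of components}\label{sec:learn}
We now choose $w_t$ without knowledge of the future models. The total $|w_t|_1$ determines how many components are drawn, and the profile of $w_t$ determines where.

\subsection{Temporal dependence}
For a given schedule, define the propagators of the analysis error in \eqref{eq:relaxed} by
\[
F_t=(I-\Cb_tW_t)A_{t-1},\qquad F_{t,s}=F_t\cdots F_{s+1},\qquad F_{s,s}=I .
\]
The effect of component $j$, observed in cycle $s$, on the error in cycle $t\ge s$ is
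\begin{equation}\label{eq:impact}
[g_{t,s}]_j:=-\frac{\partial\tr\Cb_t}{\partial w_{s,j}}=\bigl|F_{t,s}\Cb_s\mathbf e_j\bigr|^2,
\end{equation}
where $\mathbf e_j$ is the $j$th unit vector. This need not decay exponentially in $t-s$. For instance, if $A_t=I$ and $Q_t=0$, the filter never discounts old data. Nevertheless, the total influence of the past on the future is bounded by the rank alone.

\begin{lemma}[Memory bound]\label{lem:memory}
Let Assumption~\ref{ass:model} hold. For every schedule and every $k$,
\[
\sum_{s\le k}\bigl\|W_k^{1/2}F_{k,s}\Cb_sW_s^{1/2}\bigr\|_F^2\le r,
\qquad
\sum_{s\le k}\ \sum_{t>k}\bigl\|W_t^{1/2}F_{t,s}\Cb_sW_s^{1/2}\bigr\|_F^2\le r .
\]
\end{lemma}

The proof is provided in Appendix~\ref{app:memory}.

\subsection{Regret bounds}
Fix a floor $\omega\in(0,1]$ and a step size $\eta>0$. Starting from any $w_1\in[\omega,1]^{N_x}$, the learner sets
\begin{equation}\label{eq:update}
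g_t=\sum_{s\le t}g_{t,s},\qquad
w_{t+1,j}=\min\bigl\{1,\max\{\omega,\ w_{t,j}+\eta([g_t]_j-\alpha)\}\bigr\},
\end{equation}
and runs the determinantal filter with these weights. A weight increases when the accumulated benefit of the component exceeds its price. The vector $g_t$ is computed recursively, at a cost per cycle that does not grow with $t$; see Appendix~\ref{app:alg}.

\begin{theorem}[Regret]\label{thm:regret}
Let Assumption~\ref{ass:model} hold, let $w$ be given by \eqref{eq:update}, and put $\Gamma=r/\omega^2$.
\begin{enumerate}
\item For every $T$ and every schedule $u$ in $[\omega,1]^{N_x}$ with variation $V=\sum_{t<T}|u_{t+1}-u_t|_1$,
\[
\loss_T(w)-\loss_T(u)\le\frac{N_x+2V}{2\eta}+\frac{\eta T}2\bigl(3\Gamma^2+\alpha^2N_x\bigr)+\Gamma V .
\]
\item Let $\eta^2=N_x/\bigl(T(3\Gamma^2+\alpha^2N_x)\bigr)$. Let $\cost_T'$ be the cost of any strategy whose inclusion probabilities do not depend on $t$. Then the cost of the learner satisfies
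\begin{equation}\label{eq:regret}
\cost_T-\cost_T'\le\alpha\sum_{t=1}^T\bigl(\delta_t(w)+\omega N_x\bigr)+\sqrt{N_xT\bigl(3\Gamma^2+\alpha^2N_x\bigr)} .
\end{equation}
\item At all times, $\E\,e_te_t^\top\preceq(\eps/\omega)I$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:regret}. The competitor in \eqref{eq:regret} may be chosen with hindsight, and it runs its own filter from the first cycle. All delayed effects of the observations are therefore included in the comparison. The competitors comprise all $2^{N_x}$ fixed networks, and uniform sampling with any $N_J$ and any Poisson switching rate, as in \cite{AWD25}. The first part also covers networks that move in time.

For a perfect model and $\omega=1/N_x$, the first term of \eqref{eq:regret} is the price of at most $d_T+1$ components per cycle. With $\omega=T^{-1/6}$, the regret per cycle is at most $\alpha d_T+O(T^{-1/6})$. The term linear in $T$ cannot be removed in general, even if the model is known and only fixed networks compete.

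\begin{proposition}[Necessity of a surplus]\label{prop:hard}
There are constants $c,\alpha>0$ with the following property. Suppose that a randomised algorithm, running in time polynomial in $T$ and in the size of its input, achieves
\[
\cost_T-\cost_T'\le c\,\alpha N_xT+p(N_x)\sqrt T
\]
for a polynomial $p$, every time-invariant model with rational entries, and every fixed network. Then $\mathrm{NP}\subset\mathrm{BPP}$.
\end{proposition}

Since $\delta_t\le N_x$, the surplus $\sum_t\delta_t$ is optimal in the worst case up to a constant factor. The proof is in Appendix~\ref{app:hard}.

\subsection{Nonlinear signals}\label{sec:nonlinear}
We keep the observations \eqref{eq:obs} and the cost \eqref{eq:cost}, and replace \eqref{eq:signal} by the following.

\begin{asspt}[Nonlinear model]\label{ass:nonlinear}
The signal obeys $X_{t+1}=\Psi(X_t)+\sqrt\eps\,Q^{1/2}\zeta_t$, where $Q\succ0$ and $\Psi$ is a $C^2$ map with bounded first and second derivatives. The state $X_1$ is independent of the noise and has an arbitrary law.
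\end{asspt}

This includes the time-$\Delta$ maps of the Lorenz~63 and Lorenz~96 equations, with the vector field cut off outside a large ball. For small noise the tangent model can be forecast over many cycles, so the weights can be optimised ahead of time. We divide time into epochs of $n$ cycles, labelled $k=0,\dots,n-1$, and proceed as follows in each epoch.
\begin{enumerate}
\item At $k=0$, observe all components. With an independent standard normal vector $\xi'$, set $x_0=Y_0+\sqrt\eps\xi'$ and $\widehat X_0=Y_0-\sqrt\eps\xi'$.
\item Put $x_k=\Psi^k(x_0)$, $A_k=D\Psi(x_k)$ and $P_1=2A_0A_0^\top+Q$. Let $w$ be the minimiser of $\loss_{n-1}$ over schedules in $[\omega,1]^{N_x}$ (the one of least norm if there are several).
\item For $k=1,\dots,n-1$, run the determinantal filter with schedule $w$ and forecast mean $x_k+A_{k-1}(\widehat X_{k-1}-x_{k-1})$.
\end{enumerate}
Let $\overline\delta$ be $T^{-1}$ times the expected sum of the $\delta_k(w)$ over all epochs up to time $T$. The full observations are charged in $\cost_T$.

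\begin{theorem}[Regret against all strategies]\label{thm:nonlinear}
Let Assumption~\ref{ass:nonlinear} hold. There are $c,\kappa,\eps_0>0$, depending only on $\Psi,Q,N_x,\alpha,\omega$, such that the following holds for $\eps<\eps_0$, $n=\lfloor c\log(1/\eps)\rfloor$ and every multiple $T$ of $n$.
\begin{enumerate}
\item If $\cost_T'$ is the cost of any adaptive strategy with any estimator, then
\[
\frac{\cost_T-\cost_T'}{T}\le\alpha\bigl(\overline\delta+\omega N_x\bigr)+\frac{\kappa}{\log(1/\eps)} .
\]
\item Let $\mu$ be an ergodic invariant probability measure of $\Psi$, and define $d_*$ from its Lyapunov exponents. For every $\gamma>0$ there is $q=q(\Psi,\mu,\omega,\gamma)>0$ with the following property. If $\|Q\|\le q$ and $T^{-1}\sum_{t\le T}\mathrm{Law}(X_t)\to\mu$ weakly as $\eps\to0$, where $T$ may depend on $\eps$, then
\[
\limsup_{\eps\to0}\overline\delta\le d_*+\gamma .
\]
\end{enumerate}
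\end{theorem}

The proof can be found in Appendix~\ref{app:nonlinear}.

\section{Outlook}
Determinantal sampling reduces the design of an observation network to a convex problem that can be learned sequentially, and the Lyapunov spectrum measures the price of this reduction. Several questions remain open. Our accuracy bounds concern expected errors, and tail bounds would be useful for extreme events. Theorem~\ref{thm:regret} requires a model sequence that does not react to the sampled sets. Theorem~\ref{thm:nonlinear} treats nonlinear dynamics, but it needs small noise and an occasional full observation. Neither result covers the localised nonlinear ensemble filter of \cite{AWD25}. Time-uniform comparisons of localised ensemble filters with the Kalman filter, such as \cite{CSW26}, suggest one route towards it. Finally, the exact worst-case price for short cycles is only determined here to within a factor of ten.

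\section{Appendix}
This appendix contains the proofs and the learning algorithm. We repeatedly use the following identities for $C=U(P,w)$ and $L=W^{1/2}PW^{1/2}$, which follow from the definition of $U$:
\begin{align}
x^\top Cx&=\min_y\bigl\{(x-W^{1/2}y)^\top P(x-W^{1/2}y)+|y|^2\bigr\},\label{eq:var}\\
C&=(I-CW)P(I-CW)^\top+CWC,\qquad I-CW=(I+PW)^{-1},\label{eq:joseph}\\
\mathrm dC&=(I-CW)\,\mathrm dP\,(I-CW)^\top-C\,\mathrm dW\,C,\label{eq:diff}\\
W^{1/2}CW^{1/2}&=L(I+L)^{-1}.\label{eq:dfs}
\end{align}
By \eqref{eq:var}, the map $P\mapsto U(P,w)$ is concave and non-decreasing. By \eqref{eq:dfs}, we have $\tr(WC)\le\rank P$, and $C\preceq W^{-1}$ if $W$ is invertible. Formula \eqref{eq:impact} follows from \eqref{eq:diff} and the chain rule.

\subsection{Proof of the lower bound}\label{app:lower}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For $s\le t$, write $X_s-\E X_s=\sqrt\eps B_sZ$, where the standard normal vector $Z$ collects the initial condition and the model noise. Recursion \eqref{eq:relaxed} is the Kalman recursion for the observations $W_s^{1/2}X_s+\sqrt\eps\xi_s$. Conditioning $Z$ on all of them at once gives
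\begin{equation}\label{eq:batch}
\Cb_t(w)=B_t\Omega_t^{-1}B_t^\top,\qquad\Omega_t=I+\sum_{s\le t}B_s^\top W_sB_s .
\end{equation}
Matrix inversion is convex and decreasing on positive definite matrices, which proves the first claim.

Given the earlier data, the choice of $J_s$ does not depend on $Z$. The posterior law is therefore the same as for sets fixed in advance, and its covariance is $\eps\Cb_t(\one_{J_1},\dots,\one_{J_t})$. The conditional second moment of $e_t$ is at least this matrix. Taking expectations and applying Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of the accuracy bound for randomised observations}\label{app:main}
For completeness we include a proof of the one-cycle identity.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
For $x\in\R^{N_x}$ define
\[
p(v,\tau)=\det\bigl(I+P^{1/2}(\diag(v)+\tau xx^\top)P^{1/2}\bigr)=p(v,0)\bigl(1+\tau\,x^\top U(P,v)x\bigr).
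\]
We have $\det L_{K'K'}=\det P_{K'K'}\prod_{j\in K'}w_j$ and $\sum_{K'\subset K}\det P_{K'K'}=\det(I+P_{KK})=p(\one_K,0)$. Hence
\[
\Prob(J=K)=\sum_{K'\subset K}\Prob(D=K')\prod_{j\in K\setminus K'}w_j\prod_{j\notin K}(1-w_j)=\Prob(S=K)\,\frac{p(\one_K,0)}{p(w,0)} .
\]
Each $v_j$ multiplies a matrix of rank at most one, so $p$ is affine in each $v_j$. By independence, $\E\,p(\one_S,\tau)=p(w,\tau)$. Comparing the coefficients of $\tau$ gives $\E\,x^\top U(P,\one_J)x=x^\top U(P,w)x$.

Next, $\E z^{|D|}=\det(I+zL)/\det(I+L)$. This polynomial has degree at most $\rank P$, and its derivative at $z=1$ is $\tr L(I+L)^{-1}$. The remaining claims follow from \eqref{eq:dfs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\E P_t\preceq\Pb_t$, which holds for $t=1$. Lemma~\ref{lem:one}, applied conditionally on the past, and the concavity and monotonicity of $U$ give
\[
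\E C_t=\E\,U(P_t,w_t)\preceq U(\E P_t,w_t)\preceq\Cb_t .
\]
Thus $\E P_{t+1}\preceq\Pb_{t+1}$, and the first part follows by induction. Similarly,
\[
\E|D_t|=\tr\bigl(W_t\,\E\,U(P_t,w_t)\bigr)\le\delta_t(w),
\]
which gives the second part.

Now let $Q_t=0$. In \eqref{eq:batch} we may take $B_s=\Phi_sP_1^{1/2}$. Put $\Omega_0=I$ and $R_t=\Omega_{t-1}^{1/2}\Omega_t^{-1/2}$. Then
\[
\delta_t=\tr\bigl(\Omega_t^{-1}(\Omega_t-\Omega_{t-1})\bigr)=N_x-\|R_t\|_F^2,\qquad R_1R_2\cdots R_T=\Omega_T^{-1/2}.
\]
Let $\sigma_i$ denote singular values in decreasing order. Horn's inequalities state that the sequence $\sigma_i(R_1\cdots R_T)$ is log-majorised by $\prod_t\sigma_i(R_t)$. They imply $\sum_i\sigma_i(R_1\cdots R_T)^a\le\sum_i\prod_t\sigma_i(R_t)^a$ for all $a>0$ \cite{Bh97}. With $a=2/T$ and the inequality of arithmetic and geometric means,
\[
\tr\Omega_T^{-1/T}\le\sum_i\prod_{t=1}^T\sigma_i(R_t)^{2/T}\le\frac1T\sum_{t=1}^T\|R_t\|_F^2 .
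\]
Therefore $T^{-1}\sum_t\delta_t\le\tr(I-\Omega_T^{-1/T})$. Since $W_s\preceq I$, we have $\lambda_i(\Omega_T)\le1+\|P_1\|\lambda_i(G_T)$, and the bound by $d_T$ follows.

Finally, let $\chi>\max\{\chi_i,0\}$. There is a subspace of dimension $N_x-i+1$ on which $\|\Phi_t\|=O(e^{\chi\Delta t})$. By the Courant--Fischer theorem, $\lambda_i(G_T)=O(e^{2\chi\Delta T})$. The $i$th term of $d_T$ thus has upper limit at most $1-e^{-2\chi\Delta}$, and we let $\chi$ decrease to $\max\{\chi_i,0\}$. If $\chi_i=\infty$, the term is trivially at most one.
\end{proof}

\subsection{Proof of sharpness}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All covariances are diagonal, so the components can be treated separately. Give weight zero to those with $\chi_i\le0$. For a component with $h=\chi_i\Delta>0$, choose $\rho\in(0,1)$ and give it the weight
\[
v=\frac{\sinh^2h}{\rho\sinh^2(h/\rho)}=\rho\,\frac{\varphi(h)^2}{\varphi(h/\rho)^2}<\rho,\qquad\varphi(y)=\frac{\sinh y}y .
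\]
The reciprocal of $[\Cb_t]_{ii}$ obeys the recursion $z\mapsto e^{-2h}z+v$. Hence $[\Cb_t]_{ii}\to(1-e^{-2h})/v$.

Consider a strategy satisfying \eqref{eq:match}. Let $p_t$ and $c_t$ be the $i$th diagonal entries of $P_t$ and $C_t$, let $s_t$ be the indicator of $i\in J_t$, and put $y_t=\log(1+s_tp_t)$. Then
\[
c_t=p_te^{-y_t},\qquad p_{t+1}=e^{2h}c_t,\qquad p_t-c_t=4s_t\sinh^2(y_t/2).
\]
Since $\eps\,\E c_t\le\E[e_t]_i^2$, summing the last identity gives
\begin{equation}\label{eq:sinh}
\frac4T\,\E\sum_{t\le T}s_t\sinh^2(y_t/2)\le\frac1T+\frac{e^{2h}-1}T\sum_{t\le T}\E c_t\le\frac{4\sinh^2h}v+o(1).
\end{equation}
Moreover, $\sum_{t\le T}y_t=2hT-\log p_{T+1}$ and $\E p_{T+1}=O(T)$. Thus $T^{-1}\E\sum_ts_ty_t\ge2h-o(1)$. Put $\rho_T=T^{-1}\E\sum_ts_t$. Jensen's inequality and \eqref{eq:sinh} yield
\[
\rho_T\sinh^2\Bigl(\frac{h-o(1)}{\rho_T}\Bigr)\le\rho\sinh^2\Bigl(\frac h\rho\Bigr)+o(1).
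\]
The function $x\mapsto x\sinh^2(h/x)$ is strictly decreasing, so $\liminf_T\rho_T\ge\rho$. The surplus for this component is therefore at least $\rho-v$.

Choose $\rho=(1-e^{-2h})/2\le\min\{h,1/2\}$. Then $y=h/\rho$ satisfies $y\ge1$ and $h\le y/2$. It follows that
\[
\frac{\varphi(h)}{\varphi(y)}\le\frac{\varphi(y/2)}{\varphi(y)}=\frac1{\cosh(y/2)}\le\frac1{\cosh(1/2)},
\qquad
\rho-v\ge\rho\tanh^2(1/2)\ge\frac{1-e^{-2h}}{10}.
\]
Summing over the components proves the first claim. For the second, we may assume $\gamma<1$. Take $\rho=1-\gamma/2$ and note that $v\to0$ as $\Delta\to\infty$.
\end{proof}

\subsection{Proof of the memory bound}\label{app:memory}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
We use the classical Lyapunov function of the Kalman filter \cite{J70} in a form that allows singular covariances. For $P\succeq0$ let
\[
\|y\|_P^2=\inf\{c\ge0:\ yy^\top\preceq cP\}.
\]
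For any factorisation $P=BB^\top$, this is the least value of $|z|^2$ with $Bz=y$, and it is infinite if there is no such $z$. The definition gives
\begin{equation}\label{eq:diss1}
\|Ay\|_{ACA^\top+Q}\le\|y\|_C .
\end{equation}
Next let $C=U(P,w)$, $\Lambda=P^{1/2}WP^{1/2}$ and $y=P^{1/2}z$ with $|z|=\|y\|_P$. By \eqref{eq:joseph}, the vector $y'=(I-CW)y$ equals $P^{1/2}(I+\Lambda)^{-1}z$. Using the factor $P^{1/2}(I+\Lambda)^{-1/2}$ of $C$, we obtain
\begin{equation}\label{eq:diss2}
\|y'\|_C^2+|W^{1/2}y'|^2\le z^\top\bigl[(I+\Lambda)^{-1}+\Lambda(I+\Lambda)^{-2}\bigr]z\le\|y\|_P^2,
\end{equation}
because $1+2x\le(1+x)^2$. Applying \eqref{eq:diss1} and \eqref{eq:diss2} alternately and summing gives
\begin{equation}\label{eq:future}
\sum_{t>k}|W_t^{1/2}F_{t,k}y|^2\le\|y\|_{\Cb_k}^2 .
\end{equation}

On the other hand, \eqref{eq:joseph} implies $\Cb_k\succeq F_k\Cb_{k-1}F_k^\top+\Cb_kW_k\Cb_k$, where the first term is absent for $k=1$. By induction,
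\[
O_k:=\sum_{s\le k}F_{k,s}\Cb_sW_s\Cb_sF_{k,s}^\top\preceq\Cb_k .
\]
The first sum in the lemma equals $\tr(W_kO_k)\le\tr(W_k\Cb_k)\le r$. For the second, write $\Cb_k=\sum_{i=1}^ry_iy_i^\top$, so that $\|y_i\|_{\Cb_k}\le1$. Since $F_{t,s}=F_{t,k}F_{k,s}$, the second sum equals
\[
\sum_{t>k}\tr\bigl(W_tF_{t,k}O_kF_{t,k}^\top\bigr)\le\sum_{i=1}^r\sum_{t>k}|W_t^{1/2}F_{t,k}y_i|^2\le r
\]
by \eqref{eq:future}.
\end{proof}

\subsection{Proof of the regret bound}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
All derivatives are evaluated at the learner's schedule $w$. The vectors $g_t$ and
\[
h_k=\sum_{s\le k}\ \sum_{k<t\le T}g_{t,s}
\]
have non-negative entries. Since $W_t\succeq\omega I$, formula \eqref{eq:impact} and Lemma~\ref{lem:memory} give
\begin{equation}\label{eq:gh}
|g_t|_1\le\Gamma,\qquad|h_k|_1\le\Gamma .
\end{equation}
Put $z_t=w_t-u_t$ and $v_t=\alpha\one-g_t$. By Lemma~\ref{lem:lower}, $\loss_T$ is convex as a function of the entire schedule. Writing $z_t-z_s=\sum_{s\le k<t}(z_{k+1}-z_k)$, we find
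\begin{align}
\loss_T(w)-\loss_T(u)&\le\sum_{t\le T}\Bigl(\alpha\langle\one,z_t\rangle-\sum_{s\le t}\langle g_{t,s},z_s\rangle\Bigr)\notag\\
&=\sum_{t\le T}\langle v_t,z_t\rangle+\sum_{k<T}\langle h_k,z_{k+1}-z_k\rangle .\label{eq:split}
\end{align}

By \eqref{eq:update} and \eqref{eq:gh}, no weight increases by more than $\eta\Gamma$ in one cycle. The second sum in \eqref{eq:split} is therefore at most $\eta\Gamma^2T+\Gamma V$.

For the first sum, note that $w_{t+1}$ is the Euclidean projection of $w_t-\eta v_t$ onto $[\omega,1]^{N_x}$. Hence
\[
\langle v_t,z_t\rangle\le\frac{|w_t-u_t|^2-|w_{t+1}-u_t|^2}{2\eta}+\frac\eta2|v_t|^2,\qquad|v_t|^2\le\alpha^2N_x+\Gamma^2 .
\]
In the unit cube we have $|w_1-u_1|^2\le N_x$ and $|w_{t+1}-u_{t+1}|^2-|w_{t+1}-u_t|^2\le2|u_{t+1}-u_t|_1$. The first sum is thus at most
\[
\frac{N_x+2V}{2\eta}+\frac{\eta T}2\bigl(\alpha^2N_x+\Gamma^2\bigr),
\]
which proves the first part.

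For the second part, let $u'$ be the inclusion probabilities of the competitor, and put $u_{t,j}=\max\{u'_{t,j},\omega\}$. Then $V=0$, and Lemma~\ref{lem:lower} gives
\[
\loss_T(u)\le\loss_T(u')+\alpha\omega N_xT\le\cost_T'+\alpha\omega N_xT .
\]
The schedule $w$ is a function of the model sequence alone. Hence Theorem~\ref{thm:main} applies and gives $\cost_T\le\loss_T(w)+\alpha\sum_t\delta_t(w)$. Together with the first part, this proves \eqref{eq:regret}. The third part follows from Theorem~\ref{thm:main} and $\Cb_t\preceq W_t^{-1}$.
\end{proof}

\subsection{Proof of the necessity of a surplus}\label{app:hard}
\begin{proof}[Proof of Proposition~\ref{prop:hard}]
There is $\gamma>0$ such that it is NP-hard to find a cut of at least $1-\gamma$ times the maximum size in a $3$-regular graph \cite{AK00}. Let $G$ be the adjacency matrix of such a graph on $N_x$ vertices. For a rational $\theta\in(0,1/6]$, take
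\[
A_t=0,\qquad P_1=Q_t=(I+\theta G)^{-1},\qquad\alpha=\tfrac12+\tfrac{21}8\theta^2 .
\]
With the optimal estimator, observing $J$ costs $\phi(J)=\tr(I+\diag(\one_J)+\theta G)^{-1}+\alpha|J|$ in every cycle. Let $\rho_i=1/2$ for $i\in J$ and $\rho_i=1$ otherwise. Since $\|G\|\le3$ and $G$ has zero diagonal, the Neumann series gives
\[
\tr(I+\diag(\one_J)+\theta G)^{-1}=N_x-\tfrac12|J|+\theta^2\sum_{\text{edges }\{i,j\}}\rho_i\rho_j(\rho_i+\rho_j)+\mathcal R(J),
\]
with $|\mathcal R(J)|\le54\,\theta^3N_x$. An edge contributes $2$, $3/4$ or $1/4$ according as it has zero, one or two endpoints in $J$. The sum over the edges is therefore $3N_x-\frac{21}8|J|-\frac38\cut(J)$, and
\[
\phi(J)=(1+3\theta^2)N_x-\tfrac38\theta^2\cut(J)+\mathcal R(J).
\]
Run the algorithm for a polynomial number $T$ of cycles with $p(N_x)\le c\alpha N_x\sqrt T$, and let $J$ be the set observed in a uniformly chosen cycle. Then $\E\phi(J)\le\min\phi+2c\alpha N_x$, so
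\[
\max\cut-\E\cut(J)\le\frac8{3\theta^2}\bigl(2c\alpha+108\,\theta^3\bigr)N_x .
\]
Choose first $\theta$ and then $c$ so small that the right-hand side is at most $\gamma N_x/4$. The maximum cut has at least $3N_x/4$ edges. By Markov's inequality, $\cut(J)\ge(1-\gamma)\max\cut$ with probability at least $2/3$.
\end{proof}

\subsection{Proof for nonlinear signals}\label{app:nonlinear}
\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
We consider one epoch. Below, $\kappa$ denotes constants that depend only on $\Psi,Q,N_x,\alpha,\omega$. The constant $c$ is chosen so small that all terms $\sqrt\eps\kappa^n$ are at most $\eps^{1/4}$. Let $\loss^*$ be the minimum value computed in step~2 of the scheme. Since $\Psi$ is Lipschitz,
\begin{equation}\label{eq:close}
\bigl(\E|X_k-x_k|^4\bigr)^{1/4}\le\sqrt\eps\,\kappa^n,\qquad0\le k<n .
\end{equation}

\emph{Cost of the scheme.} The scaled error $\tilde e_k=e_k/\sqrt\eps$ starts from $\tilde e_0=\xi'-\xi_0$. This vector has law $\mathcal N(0,2I)$ and is independent of $(X_0,\xi_0+\xi')$. It is hence independent of $x_0$ and of the sets $J_1,\dots,J_{n-1}$, which depend only on $x_0$ and on the sampling randomness. With $I_k=\diag(\one_{J_k})$,
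\[
\tilde e_k=(I-C_kI_k)\bigl(A_{k-1}\tilde e_{k-1}+Q^{1/2}\zeta_{k-1}+\varrho_k\bigr)-C_kI_k\xi_k,
\qquad|\varrho_k|\le\kappa\,\eps^{-1/2}|X_{k-1}-x_{k-1}|^2 .
\]
Without the terms $\varrho_k$, this is the error of the determinantal filter for a linear model, and Theorem~\ref{thm:main} applies conditionally on $x_0$.

Let $E_{k,s}$ be the matrix that carries $\varrho_s$ to $\tilde e_k$. By \eqref{eq:joseph}, $E_{k,s}P_sE_{k,s}^\top\preceq C_k$. Since $P_s\succeq Q$ and $\|C_k\|\le\kappa^n$, we get $\|E_{k,s}\|\le\kappa^n$. By \eqref{eq:close}, the terms $\varrho_s$ change $\tilde e_k$ by at most $\sqrt\eps\kappa^n$ in $L^2$. Cycle $0$ costs $(2+\alpha)N_x$. The cost of the epoch is thus at most
\begin{equation}\label{eq:epochupper}
\E\loss^*+\alpha\,\E\sum_{k=1}^{n-1}\delta_k+\kappa .
\end{equation}

\emph{Cost of a competitor.} Realise the competitor on the same probability space, with sets $J_k'$, matrices $I_k'=\diag(\one_{J_k'})$ and errors $e_k'$. We may assume that its cost is finite. Let $\E_0$ denote expectation conditional on the signal and the observation noise up to cycle $0$, on $x_0$, and on the competitor's internal randomness. Put $u_k=\E_0\one_{J_k'}$.

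Given this information, $X_k$ is a function of the standard normal vector $\zeta=(\zeta_0,\dots,\zeta_{n-2})$. Let $\widetilde B_k=\eps^{-1/2}\partial X_k/\partial\zeta$. The gradient in $\zeta$ of the joint log-density of $\zeta$ and the data of cycles $1,\dots,k$ is
\[
\mathcal S=-\zeta+\sum_{s=1}^k\widetilde B_s^\top I_s'\xi_s .
\]
The terms are orthogonal, because $\xi_s$ is independent of $\zeta$, of $J'_1,\dots,J_s'$ and of the earlier noise. Hence $\E_0\mathcal S\mathcal S^\top=I+\sum_{s\le k}\E_0[\widetilde B_s^\top I_s'\widetilde B_s]$. Integration by parts in $\zeta$ gives $\E_0[e_k'\mathcal S^\top]=-\sqrt\eps\,\E_0\widetilde B_k$. The Cauchy--Schwarz inequality now yields the van Trees bound \cite{GL95}
\begin{equation}\label{eq:vt}
\eps^{-1}\E_0\,e_k'e_k'^\top\succeq(\E_0\widetilde B_k)\Bigl(I+\sum_{s=1}^k\E_0\bigl[\widetilde B_s^\top I_s'\widetilde B_s\bigr]\Bigr)^{-1}(\E_0\widetilde B_k)^\top .
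\end{equation}

Let $B_k$ be obtained from $\widetilde B_k$ by replacing each factor $D\Psi(X_s)$ with $A_s$. Both matrices have norm at most $\kappa^n$, and \eqref{eq:close} gives $\E\|\widetilde B_k-B_k\|\le\sqrt\eps\kappa^n$. Replacing $\widetilde B$ by $B$ thus changes the expected trace of the right-hand side of \eqref{eq:vt} by at most $\sqrt\eps\kappa^n$. By \eqref{eq:batch}, the resulting matrix is $\Cb_k^0(u)$, the solution of \eqref{eq:relaxed} started from $Q$ instead of $P_1$. Let $\loss^0$ be the corresponding cost over cycles $1,\dots,n-1$, and let $u^+=\max\{u,\omega\}$ componentwise. The competitor's cost in the epoch is at least
\begin{equation}\label{eq:epochlower}
\E\loss^0(u)-\kappa\ge\E\loss^0(u^+)-\alpha\omega N_xn-\kappa .
\end{equation}

\emph{Change of the initial covariance.} Fix the schedule $u^+$ and denote its weight matrices by $W_k$. The matrix $\Cb_k$ is a concave function of the initial covariance, being a composition of concave non-decreasing maps. It therefore lies below its tangent at $Q$. By \eqref{eq:diff},
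\[
\Cb_k\preceq\Cb_k^0+2E_kA_0A_0^\top E_k^\top,\qquad E_k=F^0_{k,1}(I-\Cb_1^0W_1),
\]
where $F^0$ denotes the propagators of the recursion started from $Q$. Inequalities \eqref{eq:diss1} and \eqref{eq:diss2} give $\sum_k|W_k^{1/2}E_ky|^2\le y^\top Q^{-1}y$. Consequently,
\[
\loss^*\le\loss_{n-1}(u^+)\le\loss^0(u^+)+\frac2\omega\tr\bigl(A_0^\top Q^{-1}A_0\bigr)\le\loss^0(u^+)+\kappa .
\]
Combining this with \eqref{eq:epochupper} and \eqref{eq:epochlower} and summing over the $T/n$ epochs proves the first part.

\emph{Size of the surplus.} Let $\|Q\|\le1$. Since $\Cb_k\preceq I/\omega$, we have $\Pb_k\preceq\kappa_0I$ with $\kappa_0=1+2\omega^{-1}\sup\|D\Psi\|^2$. For an integer $b\ge1$ define
\[
\mathsf d_b(x)=\sum_{i=1}^{N_x}\Bigl(1-\Bigl[1+\kappa_0\lambda_i\Bigl(\sum_{k=0}^{b-1}D\Psi^k(x)^\top D\Psi^k(x)\Bigr)\Bigr]^{-1/b}\Bigr).
\]
This function is bounded and Lipschitz. By Oseledets' theorem and the third part of Theorem~\ref{thm:main}, $\limsup_b\mathsf d_b(x)\le d_*$ for $\mu$-almost every $x$. By Fatou's lemma, we can fix $b$ with $\int\mathsf d_b\,\mathrm d\mu\le d_*+\gamma/2$.

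For $1\le k\le n-b$, compare $b$ steps of \eqref{eq:relaxed}, started from $\Pb_k$, with the same steps for $Q=0$. The recursion is Lipschitz on bounded sets, uniformly in the weights. The third part of Theorem~\ref{thm:main} therefore gives
\[
\frac1b\sum_{l=k}^{k+b-1}\delta_l\le\mathsf d_b(x_k)+\kappa_b\|Q\|,
\]
where $\kappa_b$ does not depend on $Q$ or $\eps$. We sum over $k$ and over the epochs, and use \eqref{eq:close} to replace $x_k$ by $X_k$:
\[
\overline\delta\le\frac1T\sum_{t=1}^T\E\,\mathsf d_b(X_t)+\kappa_b\|Q\|+\frac{2bN_x}n+O(\eps^{1/4}).
\]
As $\eps\to0$, the first term tends to $\int\mathsf d_b\,\mathrm d\mu$ and the last two vanish. Taking $q=\min\{1,\gamma/(2\kappa_b)\}$ completes the proof.
\end{proof}

\subsection{Algorithm}\label{app:alg}
The learner of Theorem~\ref{thm:regret} stores the forecast mean $m_t$, the covariances $P_t$ and $\Pb_t$, the weights $w_t$, and one sensitivity matrix $\Sigma_t^j$ for each component. Initially $\Pb_1=P_1$ and $\Sigma_1^j=0$. One forecast--analysis cycle consists of the following steps.
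\begin{enumerate}
\item \emph{Sampling.} Draw $S_t$ from $w_t$, draw $D_t$ from \eqref{eq:dpp} with $(P_t,w_t)$, and observe $J_t=S_t\cup D_t$.
\item \emph{Analysis.} Set $C_t=U(P_t,\one_{J_t})$ and $\widehat X_t=m_t+C_tH_{J_t}^\top(Y_t-H_{J_t}m_t)$.
\item \emph{Sensitivities.} Set $\Cb_t=U(\Pb_t,w_t)$ and, for each $j$,
\[
\widehat\Sigma_t^j=(I-\Cb_tW_t)\Sigma_t^j(I-\Cb_tW_t)^\top+\Cb_t\mathbf e_j\mathbf e_j^\top\Cb_t,\qquad[g_t]_j=\tr\widehat\Sigma_t^j .
\]
\item \emph{Learning.} Compute $w_{t+1}$ from \eqref{eq:update}.
\item \emph{Forecast.} Receive $(A_t,Q_t)$. Set $m_{t+1}=A_t\widehat X_t$ and $\Sigma_{t+1}^j=A_t\widehat\Sigma_t^jA_t^\top$, and compute $P_{t+1}$ and $\Pb_{t+1}$ from \eqref{eq:kalman} and \eqref{eq:relaxed}.
\end{enumerate}
With dense matrices, one cycle takes $O(N_x^4)$ arithmetic operations.

\end{document}
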